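# Near-Optimal Exploitation of Heterogeneity in Distributed Sensing of Unlabeled Targets in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-passive consensus filters track a weighted average of sensed inputs, and the weights are usually taken as given. This average is biased, because well-covered targets count more than others. In this paper, we determine how far the choice of weights can reduce the bias when targets carry no labels. Specifically, we consider a planar network with known agent positions in which of order $N$ agents sense each point, with $N$ large. The agents are evenly spread and have independent placement errors, which may be polynomially small in $N$. With high probability, each agent can be given a nonnegative weight, a function of exact range alone, such that the bias is at most $2\exp(-N/\log^{23}N)$ for any number of targets with quantities in $[-1,1]$. In addition, with high probability and at any finite range resolution, no algorithm has a worst-case error over all target configurations below $\exp(-CN\log N)$. Weighted averaging is therefore optimal, up to logarithmic factors in the exponent, even among centralized nonlinear methods.

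## I. Introduction

Dynamic consensus algorithms allow a network to track an average of local signals [4]. The active-passive approach [2], [3] allows an agent to sense several targets or none, and a target to be sensed by several agents. Peterson, Yucelen, Chowdhary, and Kannan [1] attach a value of information to each agent–target pair and prove that all agents approach the resulting weighted average. Their examples, however, judge the network by its distance from the *actual* target quantities, and indicate that range-dependent weights reduce this distance. How the weights should be chosen, and how accurate the network can become, are not addressed there.

The obstacle is multiple counting. Without labels, an agent does not know who else senses a given target. Existing treatments use probabilistic target models [5], geometric approximation [6], Euler characteristic integrals over a sensor field that resolves all overlaps [7], or sparsity [8]. Weighted fusion in random networks is studied for localization in [9]. To our knowledge, these works give no exponentially small error bound that is uniform in the number of targets.

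Removing the bias amounts to making compactly supported radial functions, centered at the agents, sum to one. Translates of one such function over a grid cannot do so exactly [10]. Gaussians do so approximately [11], and balancing their saturation and truncation errors gives $\exp(-c\sqrt N)$ on a grid with of order $N$ agents per sensing disc. For scattered centers, [11] multiplies the kernels by polynomials, which here would require bearings as well as ranges.

In this paper, we show that the best achievable error is $\exp(-N^{1+o(1)})$ for evenly spread planar deployments with independent placement errors. The upper bound is attained by nonnegative weights designed from nearby agent positions. The lower bound holds for every algorithm using unlabeled ranges of finite resolution. The upper bound rests on a sampling inequality for harmonic functions in three dimensions, in which each agent contributes a whole line of samples. This raises the usable polynomial degree from $\sqrt N$ to almost $N$. A related exponential phenomenon, for unique reconstruction of point sets from parallel projections, appears in [12].

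## II. Mathematical Preliminaries

We write $C,c$ for positive constants that may change between occurrences. Points of $\mathbb R^3$ are written $(y,z)$ with $y\in\mathbb R^2$. Let $Z=[-1,1]^3$, let $\|u\|_X=\sup_X|u|$, and let $[u]_y=\max_{|z|\le1}|u(y,z)|$. The real harmonic polynomials on $\mathbb R^3$ of degree at most $k$ form a space $\mathcal H_k$ of dimension $(k+1)^2$. The concentric dilate of a cube $Q$ is denoted by $KQ$.

Let $F$ be a polynomial of degree at most $d$, $d\ge1$, in $\nu\le3$ variables, with $|F|\le1$ on $[-1,1]^\nu$. The classical Bernstein and Markov inequalities [13], applied in each variable, give the following.

- **(F1)** The moduli of the coefficients of $F$ sum to at most $C^d$.
- **(F2)** $|F|\le e^{Cd\sqrt\eta}$ at complex points within distance $\eta$ of the cube.
- **(F3)** $|\nabla F|\le Cd^2$ on the cube.

**Lemma 1.** Let $F\ne0$ be a complex polynomial of degree at most $d$ on $\mathbb R^2$, and let $y$ maximize $|F|$ on $[-1,1]^2$. For $0<\eta\le13$ and $0<\tau\le1/2$, the set
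$$\{p:\ |p-y|\le\eta,\ |F(p)|<\tau^{Cd\sqrt\eta}|F(y)|\}$$
has area at most $C\tau$.

*Proof.* Cartan's estimate [14, Ch. I, Thm. 11] states the following. If $f$ is holomorphic and bounded by $M$ for $|s|\le2e\eta$, and $f(0)=1$, then $\log|f(s)|\ge-(2+\log(3e/2\tau))\log M$ for $|s|\le\eta$, outside discs whose radii sum to at most $4\tau\eta$. Apply it to $f(s)=F(y+sv)/F(y)$ for each unit vector $v$, with $\log M\le Cd\sqrt\eta$ by (F2). Then integrate in polar coordinates. ∎

**Lemma 2.** For every $C_0\ge1$ there is an odd integer $K$ with the following property. Let $Q$ be a cube, let $k\ge1$, and let $S\le\|\cdot\|_Q$ be a seminorm such that $\|u\|_Q\le C_0^kS(u)$ on $\mathcal H_k$. Then harmonic polynomials of every degree satisfy
$$\|u\|_Q\le C_0^kS(u)+(2C_0)^{-2k}\|u\|_{KQ}.\tag{1}$$

*Proof.* The Taylor polynomial $u_k$ of degree $k$ at the center of $Q$ is harmonic. Interior derivative estimates give $\|u-u_k\|_Q\le(C/K)^{k+1}\|u\|_{KQ}$ for large $K$. Since $\|u\|_Q\le C_0^kS(u)+2C_0^k\|u-u_k\|_Q$, it suffices to take $K$ large. ∎

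The next lemma quantifies a reflection argument from the theory of circular means [15].

**Lemma 3.** For $k\ge1$ there is a set $Y\subset[-1,1]^2$ of at most $2k+2$ points such that $\|u\|_Z\le C^k\max_{y\in Y}[u]_y$ on $\mathcal H_k$.

*Proof.* Take $k+1$ equally spaced points on each of two diameters of the unit disc meeting at angle $\pi/(k+1)$. Suppose $\max_Y[u]_y\le1$. By Lagrange interpolation, $|u|\le C^k$ on the two vertical squares over these diameters.

Choose coordinates in which one square lies in the plane $y_2=0$. By harmonicity, the part of $u$ that is even in $y_2$ equals
$$\sum_j\frac{(-1)^jy_2^{2j}}{(2j)!}(\partial_{y_1}^2+\partial_z^2)^ju(y_1,0,z).$$
By (F1), its coefficients have total modulus at most $C^k\sum_j(2k^2)^j/(2j)!\le C^k$. Hence $|u+u\circ R|\le C^k$ on the cylinder $|y|\le2$, $|z|\le1$, where $R$ is the reflection in either plane.

This bounds the angular Fourier mode of order zero by $C^k$. Composing the reflections shows that rotation by $2\pi/(k+1)$ changes $u$ by at most $C^k$. Since $|1-e^{2\pi\mathrm il/(k+1)}|\ge4/(k+1)$ for $0<|l|\le k$, all other modes are also bounded by $C^k$. ∎

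**Lemma 4.** For $k\ge1$ and $0<\theta\le1$ there is a set $Y\subset[-1,1]^2$ of at most $Ck\theta^{-4}$ points such that $\|u\|_Z\le Ce^{C\theta k}\max_{y\in Y}[u]_y$ on $\mathcal H_k$.

*Proof.* Divide $Z$ into $\lceil\theta^{-2}\rceil^3$ equal cubes. In each base square, place a scaled copy of the set of Lemma 3 for degree $j$. Suppose $\|u\|_Z=1$ is attained in the small cube $Q$. Then (1) and (F2) give
$$1\le C_0^j\max_Y[u]_y+e^{-j}e^{C_1\theta k},$$
with absolute constants $C_0,C_1$. Take $j=\lceil C_1\theta k\rceil+1$. ∎

## III. Overview of Weighted Active-Passive Sensing

Let $n$ agents communicate over a connected undirected graph with Laplacian $\mathcal L$. There are $m\ge1$ targets. Agent $i$ assigns the weight $w_{ih}$ to its reading $c_{ih}$ of target $h$, with $w_{ih}=0$ if it does not sense that target. The filter of [1] is
$$\begin{aligned}\dot x_i&=-\alpha\sum_{j\sim i}(x_i-x_j)+\sum_{j\sim i}(\xi_i-\xi_j)-\alpha\sum_hw_{ih}(x_i-c_{ih}),\\ \dot\xi_i&=-\gamma\sum_{j\sim i}(x_i-x_j)-\gamma\sigma\xi_i,\end{aligned}\tag{2}$$
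and it is designed to track
$$\epsilon=\frac{\sum_{i,h}w_{ih}c_{ih}}{\sum_{i,h}w_{ih}}.\tag{3}$$

**Remark 1.** Each agent only sums over its own readings. Thus (2) needs no target labels, and each agent transmits two scalars regardless of $m$.

## IV. Near-Optimal Exploitation of Heterogeneity

### A. Problem Setup

The agents have positions $p_i\in\mathbb R^2$ and sensing radius one. Target $h$ has a quantity $q_h\in[-1,1]$ and a position $y_h$ in $\Omega=[-L,L]^2$, where $L\ge10$. We write $\Omega_r=[-L-r,L+r]^2$.

Agent $i$ receives the unordered list of pairs $(r_{ih},c_{ih})$ for which $r_{ih}=|y_h-p_i|\le1$. Unless stated otherwise, $c_{ih}=q_h$. The goal is to estimate the actual average $\bar q=\frac1m\sum_hq_h$.

**Definition 1.** A *profile* is a bounded Borel function $w_i:[0,\infty)\to\mathbb R$ that vanishes on $(1,\infty)$. Given profiles, set $w_{ih}=w_i(r_{ih})$ and
$$W(y)=\sum_iw_i(|y-p_i|),\qquad E^*=\inf_{w_1,\dots,w_n}\|W-1\|_{L^\infty(\Omega)}.$$

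We identify profiles with radial functions on the plane. The first theorem shows that the deviation of $W$ from one controls the error of (3) and also limits every other algorithm.

**Theorem 1.** Fix any agent positions.

(i) If $|W-1|\le E<1$ on $\Omega$, then $|\epsilon-\bar q|\le E/(1-E)$ for every target configuration.

(ii) Suppose each range is reported through a finite Borel partition of $[0,1]$, however fine. Then every estimator of $\bar q$ based on all agents' lists has error at least $E^*$ on some finite configuration of stationary targets.

*Proof.* For (i), use
$$\epsilon-\bar q=\frac{\sum_h(W(y_h)-1)(q_h-\bar q)}{\sum_hW(y_h)},\qquad \frac1m\sum_h|q_h-\bar q|\le1.$$

For (ii), assume $E^*>0$. Classify the points of $\Omega$ by the range bins they occupy at all agents, and keep the classes of positive area. Let $M$ be the zero-one incidence matrix whose rows are these classes and whose columns are the agent–bin pairs. By linear programming duality,
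$$E^*\le\min_f\|Mf-\mathbf 1\|_\infty=\max\{\mathbf 1^{\mathrm T}\nu:\ M^{\mathrm T}\nu=0,\ \|\nu\|_1\le1\}.$$
Take a rational maximizer $\nu$, which has $\|\nu\|_1=1$, and a common denominator $m$. Place $m|\nu_a|$ targets with quantity $\operatorname{sign}\nu_a$ in class $a$. Then $\bar q\ge E^*$, and every bin of every agent contains equally many readings $+1$ and $-1$. Reversing all signs preserves the lists and reverses $\bar q$. ∎

Next, we specify the deployments. Fix $A\ge1$, let $N$ be the density parameter, and put $\ell=\log N$.

**Assumption 1.** The positions $p_i$ are independent and have probability densities bounded by $N^A$. Moreover, there is a grid of square cells of side $b\le\ell^{-9}$ such that:

- for each cell, at most $ANb^2$ agents lie in it with positive probability;
- for each cell meeting $\Omega_2$, at least $Nb^2/A$ agents lie in it with probability one.

Thus of order $N$ agents sense each point, and the randomness may be as small as any fixed negative power of $N$. The realized positions are known when the weights are designed. Let $a_i$ be $b^2$ divided by the number of agents in the cell of $p_i$ if that cell meets $\Omega_2$, and let $a_i=0$ otherwise. Nonzero values of $a_i$ lie in $[1/(AN),A/N]$.

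Finally, fix a *nominal profile* $\psi$, such as the precision of a reading as a function of range. We take $\psi$ to be Lipschitz and nonincreasing, with $\int_{\mathbb R^2}\psi=1$. From now on, constants depend only on $A$ and $\psi$, and $N$ is sufficiently large in terms of these.

### B. Performance Guarantees

Set $E_N=\exp(-N/\ell^{23})$.

**Theorem 2.** Under Assumption 1, with probability at least $1-L^2E_N$, there are profiles such that
$$|W-1|\le E_N\ \text{ on }\Omega,\qquad 0\le w_i\le(1+C/\ell)\,a_i\psi,\qquad |w_i'|\le C/N.$$
The only agent positions used to design $w_i$ are those within distance two of $p_i$.

The proof uses three lemmas. Put
$$\varrho=\ell^{-4},\qquad D=\lfloor N\ell^{-22}\rfloor,$$
and tile the plane by squares of side $\varrho$, called *blocks*. For a cube $Q=B\times I$ over a block $B$, let $S_Q(u)$ be the average of $\max_{z\in I}|u(p_i,z)|$ over the agents in $B$.

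**Lemma 5.** For each block $B\subset\Omega_1$, with probability at least $1-e^{-D}$,
$$\|u\|_Q\le C^kS_Q(u)\tag{4}$$
for all $1\le k\le D$, all $u\in\mathcal H_k$, and all cubes $Q$ over $B$.

*Proof.* The space $\mathcal H_k$ is invariant under translations and dilations, so it suffices to consider one cube and rescale it to $Z$. The densities remain bounded by $N^A$, and the cells now have side at most $2\ell^{-5}$.

First let $k\le\ell$. By (F3), $[u]_p\ge\|u\|_Z/2$ for all $p$ in the base square within distance $c/k^2$ of a suitable point of that square. This set contains at least a fraction $ck^{-4}$ of the agents in the square, which gives (4).

Now fix $\ell<k\le D$. Let $T(u)=\max_i[u]_{p_i}$, taken over the agents in the square. There are at most $N\le e^k$ of them, so it suffices to prove $\|u\|_Z\le C^kT(u)$. Let $\|\cdot\|_2$ be the normalized $L^2(Z)$ norm. By (F3),
$$\|u\|_2\le\|u\|_Z\le\Gamma\|u\|_2,\qquad\Gamma=Ck^3.$$
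We reveal agent positions one at a time. All choices below are defined by semialgebraic conditions and can be made measurably.

*Step 1: a large determinant.* Let $V\subset\mathcal H_k$ be a subspace of dimension $d\ge1$, determined by the positions revealed so far. Take $Y$ from Lemma 4 with $\theta=1/\ell$. Choose successively $d$ evaluation functionals at points of $Y\times[-1,1]$, each of norm at least $ce^{-Ck/\ell}$ on the common kernel in $V$ of its predecessors. Lemma 4 makes this possible. In an orthonormal basis of $V$, these functionals form a matrix with
$$|\det|\ge(ce^{-Ck/\ell})^d.\tag{5}$$

*Step 2: moving the evaluations to agents.* Suppose $d_y$ rows use the base point $y\in Y$. With the other base points and all heights fixed, the determinant is a polynomial of degree at most $kd_y$ in that base point. Let $y^*$ maximize its modulus on $[-1,1]^2$.

Whatever $y^*$ is, at least $n_0=\lfloor cN\ell^{-16}\rfloor$ agents lie almost surely in the square and within distance $\eta=\ell^{-4}$ of $y^*$. Reveal one that has not been revealed before. Apply Lemma 1 with $\tau=N^{-A-1}$. By independence, with conditional probability at least $1/2$, the modulus of the determinant at this agent is at least $e^{-Ckd_y/\ell}$ times its maximum. Repeat until this happens, and replace $y$ by the position of that agent.

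Do this for each base point in use. Since $\sum_yd_y=d$, the final matrix $M$ still satisfies (5), with a larger $C$.

*Step 3: halving the dimension.* All singular values of $M$ are at most $d\Gamma$. By (5), the largest $\lceil d/2\rceil$ are therefore at least $k^{-C}e^{-Ck/\ell}$. Let $u'$ be the orthogonal projection of $u\in V$ onto the span of the corresponding right singular vectors. Then
$$\|u'\|_2\le\Lambda T(u),\qquad T(u-u')\le(1+\Gamma\Lambda)T(u),\qquad\Lambda=k^Ce^{Ck/\ell}.$$
The remainder $u-u'$ lies in a subspace of dimension $\lfloor d/2\rfloor$, to which we apply the same procedure. Starting from $V=\mathcal H_k$, we finish after at most $C\log k$ rounds. Since $\log k\le\ell$,
$$\|u\|_Z\le(1+\Gamma\Lambda)^{C\log k}T(u)\le C^kT(u).$$

*Step 4: probability.* The procedure needs at most $Ck\ell^5\le n_0/4$ successful trials. It cannot run out of agents during its first $n_0$ trials. By comparison with a binomial variable, it fails with probability at most $e^{-n_0/8}$. A union bound over $k\le D$ completes the proof. ∎

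Let $\mathcal E$ be the event that (4) holds for all blocks in $\Omega_1$. Its complement has probability at most $CL^2\ell^8e^{-D}\le L^2E_N$. We next remove the factor $C^k$ by a dyadic iteration of the kind used by Lebeau and Robbiano [16].

**Lemma 6.** Assume $\mathcal E$. Let $B$ be a block meeting $\Omega_{1/2}$, and let $Q=B\times[-\varrho/2,\varrho/2]$. There is a concentric cube $Q^*=B^*\times[-\zeta,\zeta]\supset Q$, with $\zeta\le C\ell^{-3}$, such that every harmonic polynomial satisfies
$$\|u\|_Q\le\frac{C}{N\varrho^2}\sum_{p_i\in B^*}\max_{|z|\le\zeta}|u(p_i,z)|+e^{-D}\|u\|_{Q^*}.\tag{6}$$

*Proof.* Let $C_0\ge1$ be the constant in (4), and take $K$ from Lemma 2. Tile space by translates of $Q$ and put $Q_j=(1+j(K-1))Q$. Choose $J$ with $2^{J-1}\le D<2^J$, and set $Q^*=Q_J$. Let $S$ be the maximum of $S_{Q'}(u)$ over the tiles $Q'\subset Q^*$.

Applying (1) with $k=2^j$ to each tile of $Q_j$ gives
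$$\|u\|_{Q_j}\le C_0^{2^j}S+(2C_0)^{-2^{j+1}}\|u\|_{Q_{j+1}},\qquad0\le j<J.$$
Iterating,
$$\|u\|_Q\le S\sum_{j\ge0}C_0^{2^j}(2C_0)^{2-2^{j+1}}+(2C_0)^{2-2^{J+1}}\|u\|_{Q^*}.$$
The series converges, and the last coefficient is at most $e^{-D}$. Each block involved contains at least $cN\varrho^2$ agents, so (6) follows. ∎

Set $s=1/\ell$. Following the standard construction in [17, §1.3], let $\phi$ be the convolution of $D+2$ dilates of a fixed smooth radial probability density, with support radii $s/(2j\ell)$ for $1\le j\le D+2$. Then $\phi$ is a radial probability density supported in $|y|\le s$. Estimating the first factor in the supremum norm and placing at most one derivative on each subsequent factor gives
$$\|\partial^\nu\phi\|_\infty\le C\ell^4(C\ell^2)^{|\nu|}\,|\nu|!,\qquad|\nu|\le D+1.\tag{7}$$

**Lemma 7.** Assume $\mathcal E$. Let $f$ be measurable and supported in $\Omega_{1/2}$, with $|f|\le1$. There are smooth radial functions $g_i$, supported in $|y|\le s$ and zero unless $p_i\in\Omega_1$, such that
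$$\Big\|\phi*f-\sum_ig_i(\cdot-p_i)\Big\|_\infty\le C\ell^4e^{-D},\qquad|g_i|\le\frac{C\ell^6}N,\qquad|\nabla g_i|\le\frac{C\ell^8}N.$$
The function $g_i$ depends only on the values of $f$ and the agent positions within distance $C\ell^{-3}$ of $p_i$.

*Proof.* Fix a block $B$ meeting $\Omega_{1/2}$. The functional $u\mapsto\int_Bf(p)u(p,0)\,dp$ is bounded by $\varrho^2$ times the right side of (6). The Hahn–Banach and Riesz theorems give signed measures $\mu_i$ on $[-\zeta,\zeta]$, of total variation at most $C/N$, such that
$$\Big|\int_Bf(p)u(p,0)\,dp-\sum_{p_i\in B^*}\int u(p_i,z)\,d\mu_i(z)\Big|\le\varrho^2e^{-D}\|u\|_{Q^*}\tag{8}$$
for all harmonic polynomials $u$.

Fix $y\in\mathbb R^2$ and define
$$U(p,z)=\sum_{2j<D}\frac{(-1)^jz^{2j}}{(2j)!}(\Delta^j\phi)(y-p).$$
The three-dimensional Laplacian of $U$ telescopes to a smooth multiple of $z^{D-2}$. Hence the Taylor polynomial $u$ of $U$ of degree $D-1$, at the center of $Q^*$, is harmonic. By (7) and $\ell^2\zeta\le C/\ell$, we have $\|U\|_{Q^*}\le C\ell^4$ and
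$$\|U-u\|_{Q^*}\le C\ell^4(C\ell^2\zeta)^D\sum_j\binom D{2j}\le C\ell^4e^{-D}.$$

Put
$$g_{i,B}=\sum_{2j<D}\frac{(-1)^j}{(2j)!}\Big(\int z^{2j}\,d\mu_i\Big)\Delta^j\phi .$$
This function is radial, is supported in the disc of radius $s$, and does not depend on the fixed point $y$. By (7), $|g_{i,B}|\le C\ell^4/N$ and $|\nabla g_{i,B}|\le C\ell^6/N$. The square $B^*$ contains at most $CN\zeta^2$ agents, so replacing $u$ by $U$ in (8) gives
$$\Big|\int_Bf(p)\phi(y-p)\,dp-\sum_ig_{i,B}(y-p_i)\Big|\le C\zeta^2\ell^4e^{-D}.$$

The left side vanishes unless $B$ is within distance $2s$ of $y$, which holds for at most $C\ell^6$ blocks. Each agent lies in $B^*$ for at most $C\ell^2$ blocks. Thus $g_i=\sum_Bg_{i,B}$ has the stated properties. ∎

*Proof of Theorem 2.* Assume $\mathcal E$. Let $\psi_s(y)$ be $\psi(|y|+s)$, rescaled by a factor $1+O(s)$ to have integral one. Then
$$\psi(|y|+2s)\le(\phi*\psi_s)(y)\le(1+Cs)\psi(|y|).\tag{9}$$
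Define $f=1-\sum_ia_i\psi_s(\cdot-p_i)$ on $\Omega_{1/2}$, and $f=0$ elsewhere. The sum is a Riemann sum for a Lipschitz function of integral one, so $|f|\le Cb\le C\ell^{-9}$.

Apply Lemma 7 to a rescaling of $f$, and set
$$w_i=a_i\,\phi*\psi_s+g_i,\qquad\text{where}\quad|g_i|\le\frac C{\ell^3N},\quad|\nabla g_i|\le\frac C{\ell N}.$$
On $\Omega$ we have $W=1-\phi*f+\sum_ig_i(\cdot-p_i)$, so $|W-1|\le e^{-D}\le E_N$.

Since $\psi(0)\ge1/\pi$, (9) gives $\phi*\psi_s\ge1/4$ on the support of $g_i$. Hence $g_i$ changes $a_i\,\phi*\psi_s$ by a relative amount $O(\ell^{-3})$, and the bounds on $w_i$ follow from (9). The derivative bound and the locality follow from the construction. ∎

### C. Performance Limits

**Theorem 3.** Under Assumption 1, $E^*\ge\exp(-CN\log N)$ with probability at least $1-1/N$.

*Proof.* Let $I$ be the set of agents that lie in the disc $|y|\le11$ with positive probability, and put $k=2|I|\le CN$. Almost surely no agent is at the origin.

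*Step 1: a functional that isolates one agent.* Fix $i\in I$ and condition on all other positions. Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$\mu(F)=\sum_{j+l\le k}c_{jl}\frac{\partial^j\bar\partial^lF(0)}{j!\,l!}.$$
For $p\ne0$, the value of $\mu$ on a smooth function $v(|\cdot-p|)$ is a linear combination of $v(|p|),\dots,v^{(k)}(|p|)$. Annihilating all functions radial about $p$ therefore imposes at most $k+1$ linear conditions.

There are $(k+1)(k+2)/2>(k+1)|I|$ coefficients. Thus we can choose $\mu$, independently of $p_i$ and with $\max|c_{jl}|=1$, to annihilate all smooth functions radial about any other agent of $I$. In particular, $\mu$ annihilates constants.

The polynomial
$$F_i(p)=\mu(|\cdot-p|^{2k})=\sum_{j,l}c_{jl}\binom kj\binom kl(-p)^{k-j}(-\bar p)^{k-l}$$
has a coefficient of modulus at least one. By (F1), its maximum modulus on $[-1,1]^2$ is at least $C^{-k}$. Apply Lemma 1 with $\eta=13$ and $\tau=N^{-A-3}$, and take a union bound over $i$. With probability at least $1-1/N$,
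$$|F_i(p_i)|\ge N^{-Ck}\quad\text{whenever }|p_i|\le11.\tag{10}$$
This event does not involve the weights. Assume it holds, take any profiles, and let $E=\|W-1\|_{L^\infty(\Omega)}$.

*Step 2: testing with Helmholtz solutions.* Let $y_*=(5,0)$, and fix an agent with $|p_i-y_*|\le3/2$. Then $r=|p_i|$ lies in $[7/2,13/2]$. For radial $v$, the functionals $(\Delta^jv)(r)$ and $(\Delta^jv)'(r)$ have leading terms $v^{(2j)}(r)$ and $v^{(2j+1)}(r)$. Hence
$$\mu\big(v(|\cdot-p_i|)\big)=(P_0(\Delta)v)(r)+(P_1(\Delta)v)'(r)$$
for polynomials $P_0,P_1$ of degree at most $k/2$. Taking $v(\rho)=\rho^{2k}$ and using (10) shows that one of them, call it $P$, has a coefficient of modulus at least $N^{-Ck}$.

For $|\operatorname{Im}\omega|\le1$, let $v_\omega$ solve $v''+v'/\rho+\omega^2v=0$. Take the data $(v,v')(r)=(1,0)$ if $P=P_0$, and $(0,1)$ otherwise. Then
$$\mu\big(v_\omega(|\cdot-p_i|)\big)=P(-\omega^2).$$
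Gronwall's inequality for $|v'|^2+(1+(\operatorname{Re}\omega)^2)|v|^2$ gives $|v_\omega|\le C$ and $|v_\omega'|\le C(1+|\omega|)$ on $[1/4,10]$. By the differential equation, these bounds extend to complex distance $c/(1+|\omega|)$.

Fix a cutoff $\kappa$, equal to one on $[-2,2]$ and supported in $[-3,3]$, of Gevrey class two. This means that $|\kappa^{(j)}|\le C^{j+1}(j!)^2$. Put $G(y)=\kappa(|y|-r)v_\omega(|y|)$. By Cauchy's estimates, the derivatives of $G$ of order at most $k$ are bounded by $N^{Ck}(1+|\omega|)^k$. Its support lies in $|y|\le19/2$, so
$$\big|\mu\big(G*(W-1)\big)\big|\le EN^{Ck}(1+|\omega|)^k.$$

The constant term and the other agents of $I$ are annihilated by $\mu$, because convolution with $G$ preserves radial symmetry about any center. Agents outside $I$ contribute nothing near the origin. The mean value property of Helmholtz solutions gives $G*w_i=\hat w_i(\omega)v_\omega$ near radius $r$, where
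$$\hat w_i(\omega)=2\pi\int_0^1w_i(\rho)J_0(\omega\rho)\,\rho\,d\rho$$
is the radial Fourier transform. Therefore
$$|P(-\omega^2)\,\hat w_i(\omega)|\le EN^{Ck}(1+|\omega|)^k.\tag{11}$$

*Step 3: division.* Write $P(-\omega^2)=a\prod_j(\omega-\omega_j)$, and let $\omega_*$ be real. By Jensen's formula, the geometric mean of its modulus on the circle $|\omega-\omega_*|=1$ is
$$|a|\prod_j\max(1,|\omega_j-\omega_*|)\ge\frac{|a|\prod_j(1+|\omega_j|)}{(2+|\omega_*|)^k}\ge\frac{N^{-Ck}}{(2+|\omega_*|)^k}.$$
Since $\log|\hat w_i|$ is subharmonic, (11) gives
$$|\hat w_i(\omega_*)|\le EN^{Ck}(2+|\omega_*|)^{2k}.$$

Finally, fix a probability density $\beta$ of Gevrey class two supported in $|y-y_*|\le1/2$. It satisfies $\int|\hat\beta(\xi)|(2+|\xi|)^{2k}d\xi\le N^{Ck}$. Only the agents considered in Step 2 contribute to $\int\beta W$. By Plancherel's identity,
$$1-E\le\int\beta W\le|I|\,E\,N^{Ck}.$$
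Thus $E\ge N^{-Ck}\ge\exp(-CN\log N)$. ∎

**Remark 2.** Theorems 2 and 3 show that, with probability at least $1-1/N-L^2E_N$,
$$\frac N{\log^{23}N}\le\log\frac1{E^*}\le CN\log N.$$
Since $|w_i'|\le C/N$, range errors of size $\tau$ change the total weight of a target by at most $C\tau$. Hence, by Theorem 1, at any finite resolution finer than $E_N$ the best worst-case error over all algorithms lies between $\exp(-CN\log N)$ and $CE_N$. The weighted average (3) achieves the latter bound.

**Remark 3.** Simpler weights give only polynomial accuracy. If each $w_i$ is constant on $[0,1]$, then $W$ jumps by that constant across the sensing circle of agent $i$. An error $E$ then forces $|w_i|\le2E$ for the agents near the origin, so $E\ge c/N$. If all agents of a Poisson deployment of intensity $N$ share one profile $w$ fixed in advance, then $\operatorname{Var}W(y)=N\int w^2\ge(\mathbb EW(y))^2/(\pi N)$.

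### D. Special Case Corollaries

In this subsection we assume $\mathcal E$ and use the weights of Theorem 2. We begin with moving targets, for which no agent needs to remain active.

**Corollary 1.** Let $m$ be fixed, and let $y_h(t)\in\Omega$ and $q_h(t)\in[-1,1]$ be Lipschitz in time. There is $\lambda>0$, depending only on the graph, such that (2) with $\alpha\ge1$, $\gamma=\alpha^4$, and $\sigma=\lambda/\alpha^3$ satisfies
$$\limsup_{t\to\infty}|x_i(t)-\bar q(t)|\le2E_N+C'/\alpha$$
for all agents and initial conditions. The constant $C'$ depends on the network and the targets, but not on $\alpha$.

*Proof.* We adapt the Lyapunov argument of [1]. Let $K_1=\operatorname{diag}(\sum_hw_{ih})$. Its trace is at least $1/2$, so
$$\mathcal L+K_1\succeq\lambda I,\qquad\lambda=\min_i\lambda_{\min}\big(\mathcal L+\mathbf e_i\mathbf e_i^{\mathrm T}/(2n)\big)>0.$$
The vector $d$ with entries $d_i=\sum_hw_{ih}(c_{ih}-\epsilon)$ has zero sum. Both $d$ and $\epsilon$ are bounded and Lipschitz. With $\delta=x-\epsilon\mathbf 1$ and $\tilde\xi=\xi+\alpha\mathcal L^\dagger d$, we have almost everywhere
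$$\begin{aligned}\dot\delta&=-\alpha(\mathcal L+K_1)\delta+\mathcal L\tilde\xi-\dot\epsilon\mathbf 1,\\ \dot{\tilde\xi}&=-\gamma\mathcal L\delta-\alpha\lambda\tilde\xi+\alpha^2\lambda\mathcal L^\dagger d+\alpha\mathcal L^\dagger\dot d.\end{aligned}$$
Thus $V=|\delta|^2+|\tilde\xi|^2/\gamma$ satisfies $\dot V\le-2\alpha\lambda V+C''\sqrt V$, with $C''$ independent of $\alpha$. The result follows from Theorem 1(i). ∎

The next corollary shows that the targets can be counted exactly without being associated.

**Corollary 2.** If $m<1/(2E_N)$, then $m$ is the nearest integer to $\sum_{i,h}w_{ih}$. In particular, a density $N=O(\log M\,(\log\log M)^{23})$ suffices to count every configuration of at most $M$ targets from one network sum.

*Proof.* The sum equals $\sum_hW(y_h)$, which is within $mE_N$ of $m$. ∎

Removing the bias also has no first-order cost in variance.

**Corollary 3.** Suppose every cell meeting $\Omega_2$ contains $(1+o(1))Nb^2$ agents, uniformly as $N\to\infty$. Let the readings have independent zero-mean errors of variance $v_0/\psi(r_{ih})$. Then the variance of $\epsilon$ is at most $1+o(1)$ times that of the best linear unbiased estimator of $\bar q$ that knows all target labels.

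*Proof.* Since $w_{ih}\le(1+o(1))\psi(r_{ih})/N$,
$$\operatorname{Var}\epsilon=\frac{v_0\sum w_{ih}^2/\psi(r_{ih})}{(\sum w_{ih})^2}\le(1+o(1))\frac{v_0}{Nm},$$
where the sums run over pairs with $\psi(r_{ih})>0$. The labeled optimum is $v_0m^{-2}\sum_h(\sum_i\psi(r_{ih}))^{-1}$, and $\sum_i\psi(r_{ih})=(1+o(1))N$. ∎

## V. Illustrative Examples

For the first example, place agents on a square grid of spacing $b=N^{-1/2}$ covering $\Omega_2$. Displace them independently and uniformly in discs of radius $N^{-a}$, for any fixed $a>1/2$. Assumption 1 holds with $A=2a$ and one agent per cell, so all results above apply.

For the second example, take a Poisson deployment of intensity $N$ on the cells meeting $\Omega_2$, with $b=\ell^{-9}$. By Chernoff's bound, all cell counts are within a factor $1\pm1/\ell$ of $Nb^2$, except with probability at most $L^2E_N$. Conditionally on such counts, Assumption 1 holds. In this deployment, a given target is missed by every agent with probability $e^{-\pi N}$, with or without labels. The guaranteed bias has the same exponent, up to logarithmic factors.

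For the third example, consider an exact infinite grid of spacing $b=N^{-1/2}$, with $N\ge3$. Assumption 1 fails, but an explicit profile is available by placing Fourier zeros at the grid frequencies, an idea used in tomography [18]. Let $\Phi(z)=2J_1(z)/z$, let $z_0\approx3.83$ be its first positive zero, and let $k=\lfloor2N/3\rfloor$.

Let $w$ be $b^2$ times the convolution of the uniform densities on discs of radii $z_0b/(2\pi\sqrt j)$, $1\le j\le k$. These radii sum to less than one. Poisson summation gives
$$W(y)-1=\sum_{\nu\in\mathbb Z^2\setminus\{0\}}e^{2\pi\mathrm i\nu\cdot y/b}\prod_{j=1}^k\Phi\big(z_0|\nu|/\sqrt j\big).$$
The terms with $|\nu|^2\le k$ vanish. For $z\ge z_0$, one has $|\Phi(z)|\le\min\{1/7,\ 0.23(z_0/z)^{3/2}\}$. Use the second bound for $j=1,2$ and the first for the remaining factors. Since $\sum_{\nu\ne0}|\nu|^{-3}<10$, this gives
$$|W-1|\le7^{2-k}.$$
With $N=15$, or about 47 active agents per target, the right side is below $2\times10^{-7}$.

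## VI. Conclusion

We determined, up to logarithmic factors in the exponent, how accurately a dense planar network with independent placement errors can average the quantities of arbitrarily many unlabeled targets. Nonnegative, locally designed, range-dependent weights give an error $\exp(-N^{1+o(1)})$, and no algorithm with finite range resolution improves this order. The active-passive filter approaches this accuracy for moving targets as its gains increase.

The general upper bound is asymptotic. The logarithmic exponent 23 is not optimized, the proof requires very large $N$, and we give no complexity bound for computing the weights. Whether the same rate holds for every evenly spread deterministic deployment remains open.
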